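# The exact convergence range of the inertial shadow Douglas-Rachford splitting algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The inertial shadow Douglas-Rachford algorithm seeks a zero of the sum of a maximally monotone operator and a monotone $L$-Lipschitz operator in a Hilbert space. Fan, Qin and Tan stated that it converges weakly when a zero exists, the inertial parameters are non-decreasing in $[0,\alpha]$ with $\alpha<1$, and the stepsize satisfies $0<\lambda<1/(3(1+\alpha)L)$. This statement is shown to be false for every $\alpha\in(0,1)$, so it cannot be proved at full strength. A short, self-contained proof is given for the corrected statement, in which the stepsize condition is $3\alpha+9\lambda^2L^2<1$. Whenever this inequality fails, a linear counterexample exists in the plane. Both results come from one identity.

**KEYWORDS** Counterexample; Inertial algorithm; Monotone inclusion; Shadow Douglas-Rachford splitting; Sharp stepsize

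## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\rightharpoonup$ denotes weak convergence. An operator $A:H\rightrightarrows H$ is monotone if $\langle u'-v',u-v\rangle\ge0$ whenever $u'\in Au$ and $v'\in Av$. It is maximally monotone if, in addition, no point can be added to its graph without destroying monotonicity. In that case the resolvent $J_{\lambda A}=(Id+\lambda A)^{-1}$ is single-valued and everywhere defined for each $\lambda>0$; see [1].

We study the problem

$$\text{find } x\in H \text{ such that } 0\in(A+B)(x), \tag{1.1}$$

where $A$ is maximally monotone and $B:H\to H$ is monotone and $L$-Lipschitz, $L>0$. By discretizing a dynamical system attached to the Douglas-Rachford method, Csetnek, Malitsky and Tam [2] arrived at the iteration

$$\text{(SDR)}\qquad x_{n+1}=J_{\lambda A}(x_n-\lambda Bx_n)-\lambda(Bx_n-Bx_{n-1}).$$

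They proved weak convergence for $0<\lambda<1/(3L)$ when (1.1) is solvable, and asked whether this bound is optimal. A version with a third, cocoercive operator is analyzed by Roldán [3].

Fan, Qin and Tan [4] added an inertial term. Starting from $x_{-1},x_0\in H$, their method reads

$$\text{(ISDR)}\qquad\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ x_{n+1}=J_{\lambda A}(w_n-\lambda Bx_n)-\lambda(Bx_n-Bx_{n-1}),\end{cases}\qquad n\ge0. \tag{1.2}$$

Their main theorem [4, Theorem 2.1] assumes that (1.1) is solvable and that $(\alpha_n)$ is non-decreasing, with $\alpha_1=0$ and $0\le\alpha_n\le\alpha<1$. It asserts that $(x_n)$ converges weakly to a solution whenever $\lambda\in[\varepsilon,\frac{1-3(\alpha+1)\varepsilon}{3(\alpha+1)L}]$ for some $\varepsilon>0$, that is, whenever

$$0<\lambda L<\frac1{3(1+\alpha)}. \tag{1.3}$$

**This assertion is false for every $\alpha\in(0,1)$.** No proof of it as stated can therefore be given, and we prove the largest part of it that is true. For fixed $\alpha\in[0,1)$ and $\lambda,L>0$, we show that the conclusion holds for all data satisfying the other assumptions above if and only if

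$$3\alpha+9\lambda^2L^2<1. \tag{1.4}$$

For $\alpha=0$, conditions (1.3) and (1.4) agree and give the theorem of [2]. For $\alpha>0$, condition (1.4) is strictly stronger. For $\alpha\ge1/3$, no stepsize satisfies it.

The convergence proof consists of one identity, one use of Young's inequality and a passage to the limit. It needs no product-space operator and no lemma from [2] or [4]. Several of its ingredients are borrowed.

- The variable $x_n+\lambda Bx_{n-1}$ comes from [2], and for $\alpha=0$ our energy and our identity reduce to those behind [2, Lemma 3 and Theorem 3].
- Subtracting $\alpha_n\|x_n-x\|^2$ from the energy is the device of Alvarez and Attouch [5], whose inertial proximal method also carries the bound $\alpha<1/3$.
- Weak cluster points are treated by familiar arguments going back to Minty [6] and Opial [7]; see also Svaiter [8].
- Planar rotations are standard test operators. Shehu [9] recently used a pair of them to show that the bound $1/(2L)$ is sharp for the forward-reflected-backward method.

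What we add is the counterexample and the estimate (2.5), which produces the exact range (1.4).

Section 2 proves convergence under (1.4). Section 3 shows that (1.4) is necessary. Section 4 gives a periodic orbit that can be checked by hand.

## 2. Two-operator splitting

Given sequences $(x_n)$ and $(y_n)$ in $H$ and real numbers $\alpha_n$, write

$$\begin{gathered}d_n=x_n-x_{n-1},\qquad e_n=y_n-y_{n-1},\qquad z_n=x_n+y_{n-1},\\ p_n=x_{n+1}+e_n,\qquad q_n=x_n+\alpha_nd_n-y_n-p_n.\end{gathered} \tag{2.1}$$

When $y_n=\lambda Bx_n$, the recursion (1.2) says exactly that $q_n\in\lambda Ap_n$. The following lemma involves no operators.

**Lemma 2.1.** *In the notation (2.1), for all $x,y\in H$ and $z=x+y$,*

$$\begin{aligned}&\|z_{n+1}-z\|^2-\alpha_n\|x_n-x\|^2+Q_n+2\langle q_n+y,p_n-x\rangle+2\langle y_n-y,x_n-x\rangle\\ &\qquad=\|z_n-z\|^2-\alpha_n\|x_{n-1}-x\|^2,\end{aligned} \tag{2.2}$$

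*where*

$$Q_n=\|d_{n+1}+2e_n-\alpha_nd_n\|^2-\|e_n-\alpha_nd_n\|^2-\alpha_n\|d_n\|^2 .$$

*Proof.* Replacing $x_k$ by $x_k-x$ and $y_k$ by $y_k-y$ for all $k$, we may assume that $x=y=0$. Put $s=z_{n+1}-z_n=d_{n+1}+e_n$. Then

$$p_n=x_n+s,\qquad -q_n=s+y_n-\alpha_nd_n,\qquad p_n+y_n=z_{n+1}+e_n.$$

Hence

$$\begin{aligned}-2\langle q_n,p_n\rangle-2\langle y_n,x_n\rangle
&=2\langle s,z_{n+1}\rangle+2\langle s,e_n-\alpha_nd_n\rangle-2\alpha_n\langle d_n,x_n\rangle\\
&=\|z_{n+1}\|^2-\|z_n\|^2+\|s\|^2+2\langle s,e_n-\alpha_nd_n\rangle\\
&\quad-\alpha_n\big(\|x_n\|^2-\|x_{n-1}\|^2+\|d_n\|^2\big).\end{aligned}$$

Completing the square in $s$ gives (2.2). □

We can now prove the corrected theorem. The assumption $\alpha_1=0$ is not needed.

**Theorem 2.1.** *Let $A:H\rightrightarrows H$ be maximally monotone, let $B:H\to H$ be monotone and $L$-Lipschitz, and suppose that $(A+B)^{-1}(0)\ne\emptyset$. Let $(\alpha_n)$ be non-decreasing in $[0,\alpha]$, and let $\lambda>0$ satisfy $3\alpha+9\lambda^2L^2<1$. Then, for any $x_{-1},x_0\in H$, the sequence $(x_n)$ generated by (1.2) converges weakly to a point of $(A+B)^{-1}(0)$.*

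*Proof.* Use (2.1) with $y_n=\lambda Bx_n$, and set

$$\mu=\lambda L,\qquad \kappa=\tfrac13+\alpha\in(0,1),\qquad \delta=\tfrac19(1-3\alpha-9\mu^2)>0 .$$

Expanding the squares shows that

$$\kappa^2=\mu^2+\alpha^2+\alpha+\delta,\qquad (1-\kappa)^2=4\mu^2+\alpha^2+4\delta. \tag{2.3}$$

*Step 1: a decreasing energy.* Put $v_n=2e_n-\alpha_nd_n$. The assumptions on $B$ give $\langle e_n,d_n\rangle\ge0$ and $\|e_n\|\le\mu\|d_n\|$. Therefore

$$\|e_n-\alpha_nd_n\|^2\le(\mu^2+\alpha^2)\|d_n\|^2,\qquad \|v_n\|^2\le(4\mu^2+\alpha^2)\|d_n\|^2\le(1-\kappa)^2\|d_n\|^2. \tag{2.4}$$

Young's inequality gives $\|d_{n+1}\|^2\le\frac1\kappa\|d_{n+1}+v_n\|^2+\frac1{1-\kappa}\|v_n\|^2$. Together with (2.4) and (2.3), this yields

$$Q_n\ge\kappa\|d_{n+1}\|^2-\big(\kappa(1-\kappa)+\mu^2+\alpha^2+\alpha\big)\|d_n\|^2=\kappa\|d_{n+1}\|^2-(\kappa-\delta)\|d_n\|^2. \tag{2.5}$$

For a solution $x$ of (1.1), let $y=\lambda Bx$ and $z=x+y$, and define

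$$E_n(x)=\|z_{n+1}-z\|^2-\alpha_n\|x_n-x\|^2+\kappa\|d_{n+1}\|^2 .$$

Since $q_n\in\lambda Ap_n$ and $-y\in\lambda Ax$, both inner products in (2.2) are non-negative by monotonicity. From (2.2), (2.5) and $\alpha_{n-1}\le\alpha_n$, we obtain

$$E_n(x)+\delta\|d_n\|^2\le E_{n-1}(x),\qquad n\ge1.$$

Monotonicity of $B$ also gives $\|x_n-x\|\le\|x_n+y_n-z\|=\|z_{n+1}-z-d_{n+1}\|$. Thus

$$E_n(x)\ge\kappa\big(\|z_{n+1}-z\|^2+\|d_{n+1}\|^2\big)-\alpha\|x_n-x\|^2\ge\Big(\frac\kappa2-\alpha\Big)\|x_n-x\|^2,$$

and $\kappa/2-\alpha=(1-3\alpha)/6>0$. It follows that $E_n(x)$ converges, $(x_n)$ is bounded and $d_n\to0$. Consequently $(y_n)$ is bounded, $e_n\to0$, $p_n-x_n\to0$ and $q_n+y_n\to0$.

*Step 2: weak cluster points are solutions.* Let $x_n\rightharpoonup\bar x$ along a subsequence, refined so that $y_n\rightharpoonup\bar y$. Along it, $p_n\rightharpoonup\bar x$ and $q_n\rightharpoonup-\bar y$. For $u'\in\lambda Au$ and $c\in H$, monotonicity gives

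$$\langle q_n-u',p_n-u\rangle+\langle y_n-\lambda Bc,x_n-c\rangle\ge0 .$$

The only products of two varying vectors here add up to

$$\langle q_n,p_n\rangle+\langle y_n,x_n\rangle=\langle q_n+y_n,p_n\rangle-\langle y_n,p_n-x_n\rangle\to0.$$

So we may pass to the limit, and we get

$$\langle-\bar y-u',\bar x-u\rangle+\langle\bar y-\lambda Bc,\bar x-c\rangle\ge0 .$$

The choice $c=\bar x$ and the maximality of $A$ show that $-\bar y\in\lambda A\bar x$. Next take $(u,u')=(\bar x,-\bar y)$ and $c=\bar x-th$, divide by $t>0$, and let $t\to0$. This gives $\langle\bar y-\lambda B\bar x,h\rangle\ge0$ for all $h\in H$, so $\bar y=\lambda B\bar x$. Hence $\bar x$ solves (1.1), and $z_{n+1}\rightharpoonup\bar z:=\bar x+\lambda B\bar x$ along the subsequence.

*Step 3: there is only one weak cluster point.* Let $(\bar x,\bar z)$ and $(\tilde x,\tilde z)$ be two pairs obtained in Step 2, and put

$$D=\|\bar z-\tilde z\|^2-\big(\lim_n\alpha_n\big)\|\bar x-\tilde x\|^2 .$$

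The difference $E_n(\bar x)-E_n(\tilde x)$ is affine in $(z_{n+1},x_n)$, because the quadratic terms cancel. It tends to $-D$ along the first subsequence and to $D$ along the second. It converges by Step 1, so $D=0$. Monotonicity of $B$ gives $D\ge(1-\alpha)\|\bar x-\tilde x\|^2$, whence $\bar x=\tilde x$. The bounded sequence $(x_n)$ therefore converges weakly to $\bar x$. □

## 3. Sharpness of the parameter range

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle u,v\rangle=\operatorname{Re}(u\bar v)$, where the bar now denotes conjugation. Multiplication by $a\in\mathbb C$ is $|a|$-Lipschitz, and it is maximally monotone when $\operatorname{Re}a\ge0$. The idea is to prescribe a rotating sequence and let Lemma 2.1 supply the operator $A$.

**Theorem 3.1.** *Let $\alpha\in[0,1)$ and $\lambda,L>0$ satisfy $3\alpha+9\lambda^2L^2\ge1$. Put $\alpha_0=\alpha_1=0$ and $\alpha_n=\alpha$ for $n\ge2$. Then there exist linear maximally monotone operators $A,B$ on $\mathbb R^2$, with $B$ being $L$-Lipschitz, and points $x_{-1},x_0$, such that the sequence generated by (1.2) does not converge, although $0\in(A+B)^{-1}(0)$.*

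*Proof.* Let $\mu=\min\{\lambda L,1/3\}$, so that $3\alpha+9\mu^2\ge1$. Define

$$\lambda Bx=i\mu x,\qquad r=\sqrt{\alpha^2+4\mu^2},\qquad \omega=\frac{\alpha-2i\mu}{r}.$$

Then $B$ is monotone and $L$-Lipschitz, $|\omega|=1$ and $\omega\ne1$.

Apply Lemma 2.1 to $x_n=\omega^n$ and $y_n=i\mu\omega^n$, with $x=y=0$ and with the constant inertial parameter $\alpha$. Here $d_{n+1}=\omega d_n$, $e_n=i\mu d_n$ and $2e_n-\alpha d_n=-r\omega d_n$. Thus

$$Q_n=\big((1-r)^2-\mu^2-\alpha^2-\alpha\big)|d_n|^2 .$$

We have $r^2\ge\alpha^2+\frac49(1-3\alpha)=(\frac23-\alpha)^2$ and $r\le\alpha+2\mu\le\alpha+\frac23$. Hence $|1-r|\le\frac13+\alpha$, and

$$Q_n\le\tfrac19(1-3\alpha-9\mu^2)|d_n|^2\le0 .$$

The moduli $|x_n|$ and $|z_n|$ do not depend on $n$, and $\langle y_n,x_n\rangle=0$. So (2.2) reduces to

$$2\langle q_n,p_n\rangle=-Q_n\ge0 .$$

Moreover, $p_n=\omega^np_0$, $q_n=\omega^nq_0$ and $|p_0|\ge1-2\mu>0$. The number $a=q_0/p_0$ therefore has $\operatorname{Re}a\ge0$. The operator defined by $\lambda Ax=ax$ is maximally monotone and satisfies $q_n=\lambda Ap_n$. In other words, $(\omega^n)$ obeys (1.2) at every step at which $\alpha_n=\alpha$.

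It remains to arrange the first two steps. Keep $x_n=\omega^n$ for $n\ge1$, which takes care of all steps $n\ge2$. For $n=0,1$ we have $\alpha_n=0$, and (1.2) reads

$$x_{n+1}=\Big(\frac{1-i\mu}{1+a}-i\mu\Big)x_n+i\mu\,x_{n-1}.$$

Since $\mu\ne0$, we can solve this for $x_0$ and then for $x_{-1}$. The resulting sequence has $|x_{n+1}-x_n|=|\omega-1|>0$ for all $n\ge1$, so it does not converge. □

**Corollary 3.1.** *For every $\alpha\in(0,1)$ and $L>0$, there are stepsizes satisfying (1.3) for which the conclusion of [4, Theorem 2.1] fails. If $\alpha\ge1/3$, it fails for every stepsize.*

*Proof.* For $\alpha>0$, one has $(1+\alpha)^{-2}\ge1-2\alpha>1-3\alpha$. So $3\alpha+9\lambda^2L^2\ge1$ when $\lambda L$ is close enough to $1/(3(1+\alpha))$. If $\alpha\ge1/3$, this inequality holds for all $\lambda$. Now apply Theorem 3.1, noting that weak and strong convergence coincide in $\mathbb R^2$. □

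**Remark 3.1.**

- The argument in [4] breaks down between its formulas (2.6) and (2.9). Among other things, the terms $2\langle y_n-y,x_{n+1}-x\rangle+\|y_n-y\|^2$ on the smaller side of the inequality are replaced by an upper bound.
- The zero operator is cocoercive with every constant. Taking it as the third operator shows that the three-operator result [4, Theorem 3.1] also fails for $\alpha\ge1/3$.
- For $\alpha=0$, Theorem 3.1 shows that the bound $\lambda<1/(3L)$ for (SDR) cannot be enlarged to $\lambda<1/(2L)$, as had been conjectured in [2, Remark 3]. We claim no priority for this special case.

## 4. A numerical example

The following example refutes [4, Theorem 2.1] in exact arithmetic, independently of Sections 2 and 3.

**Example 4.1.** On $\mathbb C=\mathbb R^2$, let $Ax=5ix$ and $Bx=ix$. Both operators are maximally monotone, $L=1$, and $0$ is the only solution of (1.1). Choose

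$$\lambda=\tfrac14,\qquad \alpha_0=\alpha_1=0,\qquad \alpha_n=\alpha=\tfrac3{16}\quad(n\ge2).$$

Condition (1.3) holds because $\frac14<\frac{16}{57}$. The resolvent $J_{\lambda A}$ is multiplication by $4/(4+5i)$. The starting points

$$x_{-1}=\frac{-1884+5635i}{1681},\qquad x_0=\frac{44+27i}{41}$$

give $x_1=-i$ and $x_2=-1$. If $n\ge2$ and $x_n=-ix_{n-1}$, then $x_n-x_{n-1}=(1-i)x_n$, and

$$x_{n+1}=\Big(\frac4{4+5i}\cdot\frac{19-7i}{16}-\frac{1+i}4\Big)x_n=\Big(\frac{1-3i}4-\frac{1+i}4\Big)x_n=-ix_n .$$

Hence the iterates run through $-i,-1,i,1$ forever and stay at distance $1$ from the solution.
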